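\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Lower Bound for Property Testing\\ Sum of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short and elementary proof of a theorem of Potechin and Yang: a tester which always accepts YES instances needs $n^{\frac{d}{2}-\delta}$ random samples to decide whether a degree $2d$ polynomial in $n$ variables is a sum of squares or is far from one. We match the sampled values with a positive combination of $2d$th powers of linear forms, one for each sample. The coefficients are given by an alternating series and the norm is bounded by the triangle inequality. The argument gives the stronger lower bound $n^{d-\delta}$, and in an appendix we show that the exponent $d$ is optimal.
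\end{abstract}

\section{Introduction}
A property tester sees a small part of a function and must tell whether the function has some property or is far from having it. Goldreich's book \cite{Goldreich} gives an account of the area. For real polynomials, a natural property to test is being a sum of squares, as this is the certificate of non-negativity on which the sum of squares hierarchy is built \cite{Parrilo,Lasserre}. It has been known since Hilbert \cite{Hilbert} that some non-negative polynomials have no such certificate. Explicit examples were found by Motzkin \cite{Motzkin}, Robinson \cite{Robinson}, and Choi and Lam \cite{ChoiLam}.

Potechin and Yang \cite{PY} used this gap to show that testing for a sum of squares takes many random samples. They sample a non-negative polynomial which is far from being a sum of squares and show that the data is also explained by a sum of squares of small norm. To find this sum of squares, they interpolate the square roots of the values in degree $d$ and square the result. The analysis goes through the Hermite basis and applies the trace power method to three random matrices. A separate construction of pseudo-expectation values gives the distance bound. We know of no other proof of their theorem.

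We keep their overall plan, including the idea of assigning a polynomial to each sample and solving a linear system for the coefficients. The difference is that we interpolate the values themselves, in degree $2d$, using polynomials which are already squares. The polynomial for one sample then has size roughly $n^{-d}$, both in norm and at each of the other samples. We can therefore add up almost $n^d$ of these polynomials without looking for any cancellation. The price is that the coefficients must be non-negative, and this holds once the hard instance is bounded away from zero.

The ingredients have all appeared in other settings. Powers of inner products with the data points were used to fit random data by Bubeck, Li, and Nagaraj \cite{BLN}, and their quadratic case is used in ellipsoid fitting, for instance by Kane and Diakonikolas \cite{KD}. Our criterion for a linear system to have a positive solution is a special case of a theorem of Kaykobad \cite{Kaykobad}. Our hard instance is a small modification of the quartic of Choi and Lam \cite{ChoiLam}; Potechin and Yang already remark that any non-negative polynomial in a constant number of variables which is not a sum of squares could replace their example. We prove everything that the lower bound needs from these works.

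\subsection{Results and Outline}
We prove the main theorem of \cite{PY} in the following form. The original statement has $n^{\frac{d}{2}-\delta}$ in place of $n^{d-\delta}$ and allows $\epsilon$ to depend on $\delta$.
\begin{theorem}\label{main}
For every $d \geq 2$ there is an $\epsilon > 0$ such that the following holds for every $\delta > 0$ and all sufficiently large $n$. Any $\epsilon$-tester for degree $2d$ sums of squares in $n$ variables which uses random samples and always accepts YES instances needs more than $n^{d-\delta}$ samples.
\end{theorem}
The main step is an interpolation theorem.
\begin{theorem}\label{interpolation}
Fix $d \geq 1$ and $\delta > 0$. Let $p_1,\dots,p_m$ be independent standard Gaussian points in $\mathbb{R}^n$, where $1 \leq m \leq n^{d-\delta}$. With high probability, for all $v_1,\dots,v_m \in [n^{-\delta/3},n^{\delta/3}]$ there is a sum of squares $g$ of degree $2d$ such that
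\begin{enumerate}
\item $g(p_i) = v_i$ for all $i$,
\item $\|g\| = O(n^{-2\delta/3})$.
\end{enumerate}
\end{theorem}
Section \ref{prelims} fixes notation, and Section \ref{testers} states the testing problem and reduces the lower bound to interpolation. In Section \ref{interpolationsection} we prove Theorem \ref{interpolation}. In Section \ref{hardsection} we give the hard instance and finish the proof of Theorem \ref{main}. The two appendices are not used in this proof. Appendix \ref{upper} shows that $n^{d+\delta}$ samples suffice, and Appendix \ref{almostsure} extends the lower bound to testers which may err on a null set of samples.

\section{Preliminaries}\label{prelims}
Our conventions are these.
\begin{enumerate}
\item The parameters $d$ and $\delta$ are fixed, and constants hidden by $O(\cdot)$ may depend on them. ``With high probability'' means with probability $1-o(1)$ as $n \to \infty$.
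\item We write $|x|$ for the Euclidean length of $x$. Inequalities between vectors are entrywise.
\item We write $Z$ for a standard Gaussian random variable.
\end{enumerate}
The usual tail bound gives
\begin{equation}\label{tail}
\Pr\left[|Z| > \ln n\right] \leq 2e^{-(\ln n)^2/2} = n^{-\omega(1)}.
\end{equation}
As in \cite{PY}, distance is measured in the Gaussian $L^2$ norm.
\begin{definition} \
\begin{enumerate}
\item For a polynomial $f$, let $\|f\| = \sqrt{E[f(x)^2]}$, where $x \sim \mathcal{N}(0,Id)$.
\item We say that $f$ is $\epsilon$-far from a set $S$ if $\|f-g\| > \epsilon$ for all $g \in S$.
\item Let $\Sigma_n$ be the set of polynomials in $n$ variables of degree at most $2d$ which are sums of squares of real polynomials.
\end{enumerate}
\end{definition}
If $g = \sum_t q_t^2$ then each $q_t$ has degree at most $\frac{1}{2}\deg g$, because the squares of the top degree parts cannot cancel. We also need a classical fact \cite{Robinson}, whose proof we recall.
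\begin{proposition}\label{closed}
For each $n$, the set $\Sigma_n$ is closed.
\end{proposition}
\begin{proof}
Let $h$ be a column vector listing an orthonormal basis of the polynomials of degree at most $d$. Then $\Sigma_n = \{h^TAh : A \succeq 0\}$ and
\begin{equation}\label{trace}
\tr A = E[h^TAh] \leq \|h^TAh\|.
\end{equation}
Thus, if $A_t \succeq 0$ and $h^TA_th \to f$ then the $A_t$ are bounded. A subsequence converges to some $A \succeq 0$, and $f = h^TAh$.
\end{proof}

\section{Testers for SOS}\label{testers}
In this section, we state the testing problem of \cite[Section 4]{PY} and recall why it comes down to interpolation.
\begin{definition}
Let $f$ be a polynomial in $n$ variables of degree at most $2d$.
\begin{enumerate}
\item $f$ is a YES instance if $f \in \Sigma_n$ and $\|f\| \leq 1$.
\item $f$ is a NO instance if it is $\epsilon$-far from the set of YES instances.
\end{enumerate}
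An $\epsilon$-tester with $m$ random samples receives $(p_1,f(p_1)),\dots,(p_m,f(p_m))$, where the $p_i$ are drawn independently from $\mathcal{N}(0,Id)$, and rejects each NO instance with probability at least $\frac{2}{3}$. It always accepts YES instances if it never rejects data which comes from a YES instance.
\end{definition}
Such a tester must accept whenever some YES instance agrees with $f$ on $p_1,\dots,p_m$, since that instance would have produced the same data. It is therefore enough to find a NO instance for which this happens with high probability. Our NO instance will have degree exactly $2d$ and norm exactly $1$, and it will be far from all of $\Sigma_n$.

\section{Norm Bounds for Interpolation by Sums of Squares}\label{interpolationsection}
In this section, we prove Theorem \ref{interpolation}.

\subsection{Construction of the interpolant}
\begin{definition}
Let $u_j = p_j/|p_j|$ and define
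\[
g_j(x) = \frac{(u_j \cdot x)^{2d}}{|p_j|^{2d}}.
\]
Let $K$ be the $m \times m$ matrix with $K_{ii} = 0$ and $K_{ij} = g_j(p_i)$ for $i \neq j$.
\end{definition}
Each $g_j$ is a square and $g_j(p_j) = 1$. Hence $g = \sum_j c_jg_j$ is a sum of squares with $g(p_i) = v_i$ for all $i$, provided that $c \geq 0$ and $c + Kc = v$. The next lemma (cf.\ \cite{Kaykobad}) supplies such a $c$.
\begin{lemma}\label{positive}
If a matrix $K$ and a vector $v$ have non-negative entries and $Kv \leq \frac{1}{2}v$, then there is a vector $c$ with $0 \leq c \leq v$ and $c + Kc = v$.
\end{lemma}
\begin{proof}
Multiplying by $K$ preserves entrywise inequalities, so $0 \leq K^{t+1}v \leq \frac{1}{2}K^tv$ for all $t \geq 0$. In each coordinate,
\[
c = v - Kv + K^2v - K^3v + \cdots
\]
is therefore an alternating series whose terms decrease to $0$ in absolute value. It follows that the series converges and $0 \leq c \leq v$. Multiplying the series by $K$ gives $Kc = v - c$.
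\end{proof}

\subsection{Analysis of the interpolant}
All that we use about the sample points is that they are long and nearly orthogonal.
\begin{lemma}\label{good}
With high probability, $|p_j|^2 \geq \frac{n}{2}$ for all $j$ and $|u_j \cdot p_i| \leq \ln n$ for all $i \neq j$.
\end{lemma}
\begin{proof}
Since $E[e^{-Z^2}] = 3^{-1/2}$, Markov's inequality gives
\[
\Pr\left[|p_j|^2 < n/2\right] \leq e^{n/2}E\big[e^{-|p_j|^2}\big] = (e/3)^{n/2}.
\]
For $i \neq j$, the unit vector $u_j$ is independent of $p_i$, so $u_j \cdot p_i$ is a standard Gaussian and (\ref{tail}) applies. Now take a union bound over these $m^2 \leq n^{2d}$ events.
\end{proof}
\begin{proof}[Proof of Theorem \ref{interpolation}]
Suppose that the bounds in Lemma \ref{good} hold. Then for all $i$ and $j$,
\[
0 \leq K_{ij} \leq (2/n)^d(\ln n)^{2d}
\qquad\text{and}\qquad
\|g_j\| \leq (2/n)^d\sqrt{E[Z^{4d}]} = O(n^{-d}).
\]
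Take any $v \in [n^{-\delta/3},n^{\delta/3}]^m$ and note that $\sum_j v_j \leq n^{d-2\delta/3}$. For large $n$,
\[
(Kv)_i \leq 2^d(\ln n)^{2d}\,n^{-2\delta/3} \leq \tfrac{1}{2}n^{-\delta/3} \leq \tfrac{1}{2}v_i
\]
for all $i$. Let $c$ be the vector given by Lemma \ref{positive}. Then $g = \sum_j c_jg_j$ is a sum of squares, homogeneous of degree $2d$, with $g(p_i) = v_i$ for all $i$. By the triangle inequality,
\[
\|g\| \leq \sum_j v_j\|g_j\| = O(n^{-2\delta/3}). \qedhere
\]
\end{proof}

\section{A positive polynomial which is far from every sum of squares}\label{hardsection}
In this section, we give the NO instance and deduce the lower bound. Let $d \geq 2$ and $n \geq 4$, and call the first four variables $x,y,z,w$.
\begin{definition}
Let $F = x^2y^2 + y^2z^2 + z^2x^2 - 4xyz + w^{2d} + 2$ and let $f = F/\|F\|$.
\end{definition}
The polynomial $f$ has degree $2d$ and norm $1$, and it does not depend on $n$. We obtained $F$ by adding $w^{2d}+1$ to the Choi--Lam quartic, and the following proof is essentially theirs \cite{ChoiLam}.
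\begin{lemma}\label{choilam}
$F \geq 1$ everywhere, and $F$ is not a sum of squares.
\end{lemma}
\begin{proof}
The AM-GM inequality gives $x^2y^2 + y^2z^2 + z^2x^2 + 1 \geq 4|xyz|$, so $F \geq 1$.

If $F$ were a sum of squares, we could write $F(x,y,z,0) = \sum_t q_t(x,y,z)^2$ with $\deg q_t \leq 2$. The left side equals $2$ on the three coordinate axes, so each $q_t$ is bounded, and hence constant, on each axis. This means that $q_t$ is a linear combination of $1,xy,yz,zx$, so $q_t(1,1,1) = q_t(-1,-1,-1)$. However, $F(1,1,1,0) = 1$ and $F(-1,-1,-1,0) = 9$.
\end{proof}
\begin{lemma}\label{far}
There is an $\epsilon > 0$, depending only on $d$, such that $\|f-g\| \geq 2\epsilon$ for all $n \geq 4$ and all $g \in \Sigma_n$.
\end{lemma}
\begin{proof}
Let $2\epsilon$ be the distance from $f$ to $\Sigma_4$, which is positive by Proposition \ref{closed} and Lemma \ref{choilam}. If $g \in \Sigma_n$, then fixing the last $n-4$ variables to any value $\xi$ gives a polynomial $g(\cdot,\xi) \in \Sigma_4$. Averaging over a Gaussian $\xi$, we get $\|f-g\|^2 = E_{\xi}\big[\|f - g(\cdot,\xi)\|^2\big] \geq (2\epsilon)^2$.
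\end{proof}
\begin{proof}[Proof of Theorem \ref{main}]
Take $\epsilon$ from Lemma \ref{far}, so that $f$ is a NO instance. Decreasing $\delta$ only strengthens the claim and a tester can ignore samples, so it is enough to rule out $m = \lfloor n^{d-\delta} \rfloor$ samples with $\delta < d$.

By (\ref{tail}) and a union bound, with high probability the first four coordinates of every $p_i$ are at most $\ln n$ in absolute value. In this case, for large $n$ and all $i$,
\begin{equation}\label{range}
n^{-\delta/3} < \frac{1}{\|F\|} \leq f(p_i) \leq O\big((\ln n)^{2d}\big) < n^{\delta/3}.
\end{equation}
Theorem \ref{interpolation} holds for all values in this range at once, so we may apply it with $v_i = f(p_i)$. With high probability, it gives a $g \in \Sigma_n$ with $\|g\| \leq 1$ which agrees with $f$ on every sample. A tester which always accepts YES instances thus rejects the NO instance $f$ with probability $o(1)$, so it is not an $\epsilon$-tester.
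\end{proof}
\begin{remark}
Two intermediate results of \cite{PY} are bypassed here and not reproved. These are the norm bounds for interpolating arbitrary values in degree $d$, and an explicit value of $\epsilon$ for a family of Motzkin-type polynomials. Neither is part of the statement of the lower bound.
\end{remark}

\section{Future Work}
Theorem \ref{main} and Appendix \ref{upper} together show that for $d \geq 2$ and small fixed $\epsilon$, testers which always accept YES instances have sample complexity $n^{d \pm o(1)}$. We close with three questions, the first and last of which go back to \cite{PY}.
\begin{enumerate}
\item How many samples are needed if the tester may choose its points, or may occasionally reject a YES instance?
\item Is the sample complexity $\Theta(n^d)$, or are logarithmic factors necessary?
\item How large can $\epsilon$ be in Theorem \ref{main}, as a function of $d$?
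\end{enumerate}

\appendix
\section{A matching upper bound}\label{upper}
In this appendix, we show that the exponent in Theorem \ref{main} cannot be improved. We analyze the tester of \cite{PY}, which accepts exactly when some YES instance matches the data. The proof uses an approximate dual certificate, in the spirit of work on phase retrieval \cite{CandesLi,DemanetHand}. It relies on two published inequalities.
\begin{enumerate}
\item (Gaussian hypercontractivity \cite[Chapters 9 and 11]{ODonnell}.) If $u$ is a polynomial of degree at most $k$ and $q \geq 2$, then $(E|u|^q)^{1/q} \leq (q-1)^{k/2}\|u\|$. With H\"older's inequality, this shows that each fixed moment of a product of $O(1)$ polynomials of norm $1$ and degree at most $2d$ is $O(1)$.
\item (\cite[Theorem I]{Tropp}.) If $S_1,\dots,S_m$ are independent random symmetric $N \times N$ matrices with mean zero and $C_N = 4(1+2\lceil \ln 2N \rceil)$, then
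\[
E\Big\|\sum_i S_i\Big\|_{op} \leq \Big(C_N\Big\|\sum_i E[S_i^2]\Big\|_{op}\Big)^{1/2} + C_N\Big(E\max_i\|S_i\|_{op}^2\Big)^{1/2}.
\]
\end{enumerate}
\begin{theorem}
Fix $d \geq 1$ and $\delta,\epsilon > 0$, and let $m = \lceil n^{d+\delta} \rceil$. For every NO instance $f$, the probability that some YES instance agrees with $f$ on $p_1,\dots,p_m$ is $o(1)$, uniformly in $f$.
\end{theorem}
\begin{proof}
The YES instances form a compact convex set $Y$. Let $g_0$ be its closest point to $f$, let $\rho = \|g_0-f\| > \epsilon$, and let $s = (g_0-f)/\rho$. Then $\|s\| = 1$ and $\|f\| \leq 1+\rho$, and by convexity $E[s(g-f)] \geq \rho$ for all $g \in Y$.

Let $h = (h_1,\dots,h_N)^T$ be as in Proposition \ref{closed}, so $N = O(n^d)$, and let $X = s\,hh^T$. For a scalar or matrix valued function $U$, write $\Delta[U] = E[U] - \frac{1}{m}\sum_i U(p_i)$. Suppose that $g = h^TAh \in Y$, with $A \succeq 0$, agrees with $f$ on the samples. Since $\tr A \leq 1$ by (\ref{trace}),
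\begin{equation}\label{certificate}
\rho \leq \Delta[s(g-f)] = \tr(A\,\Delta[X]) - \Delta[sf] \leq \|\Delta[X]\|_{op} + |\Delta[sf]|.
\end{equation}
The right side does not depend on $g$, and we bound its expectation. For the second term, $E|\Delta[sf]| \leq \|sf\|/\sqrt{m} = O((1+\rho)/\sqrt{m})$.

For the first term, take $S_i = (E[X]-X(p_i))/m$. Every unit vector $a$ satisfies
\[
a^TE[X^2]a = \sum_{k=1}^N E\big[s^2h_k^2(a \cdot h)^2\big] = O(N),
\]
so $\|\sum_i E[S_i^2]\|_{op} \leq \|E[X^2]\|_{op}/m = O(n^{-\delta})$. Next, $\|X\|_{op} = \sum_k |s|h_k^2$, so with $q = 2(d+\delta)/\delta$,
\[
\Big(E\max_i\|S_i\|_{op}^2\Big)^{1/2} \leq \Big(\sum_i E\|S_i\|_{op}^q\Big)^{1/q} = O\big(m^{1/q}N/m\big) = O(n^{-\delta/2}).
\]
Therefore $E\|\Delta[X]\|_{op} = O(n^{-\delta/2}\ln n)$. As $\rho > \epsilon$, Markov's inequality shows that the right side of (\ref{certificate}) reaches $\rho$ with probability $o(1)$.
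\end{proof}

\section{Testers which accept YES instances almost surely}\label{almostsure}
Like \cite{PY}, we took ``always accepts'' to mean that data from a YES instance is never rejected. One could ask only that each YES instance be accepted with probability $1$. The reduction in Section \ref{testers} then needs an extra step, because the interpolant depends on the sample.
\begin{proposition}
Theorem \ref{main} also holds for testers which accept each YES instance with probability $1$.
\end{proposition}
\begin{proof}
Take $f$, $\epsilon$ and $m$ as in the proof of Theorem \ref{main}. Let $V$ be the space of polynomials of degree at most $2d$. The compact convex set $Y$ of YES instances has non-empty interior in $V$, since $0 \in Y$ and squares span $V$. For $P = (p_1,\dots,p_m)$, write $g(P) \in \mathbb{R}^m$ for the values of $g$ on $P$. Let $R(P,v)$ be the probability that the tester rejects points $P$ with values $v$, which as usual is taken to be measurable.

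Call $P$ good if it satisfies the bounds in Lemma \ref{good}, and let $B = (n^{-\delta/3},n^{\delta/3})^m$. For large $n$ and good $P$, Section \ref{interpolationsection} shows that the image of $Y$ under the linear map $g \mapsto g(P)$ contains the open box $B$. Thus this map is surjective, and every point of $B$ is the image of an interior point of $Y$. Consequently, if $g$ is uniform on $Y$ then $g(P)$ has a density which is positive on $B$. By assumption $E_P[R(P,g(P))] = 0$ for every $g \in Y$. Averaging over $g$ and using Fubini's theorem, for almost every good $P$ we have $R(P,v) = 0$ for almost every $v \in B$.

Now choose $f'$ uniformly from the spherical cap $\{f' \in V : \|f'\| = 1,\ \|f'-f\| < \eta\}$, where $0 < \eta < \epsilon$. By Lemma \ref{far}, $f'$ is $\epsilon$-far from $\Sigma_n$. For good $P$ the vector $f'(P)$ has a density, as the evaluation map has rank $m < \dim V$. So, outside an event of probability $0$, the tester accepts $f'$ whenever $P$ is good and $f'(P) \in B$. By Lemma \ref{good} and (\ref{range}), with high probability $P$ is good and $f(P) \in B$. Since $B$ is open, the same is true of $f'$ when $\eta$ is small enough in terms of $n$. Hence some NO instance $f'$ is accepted with probability $1-o(1)$.
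\end{proof}

\end{document}
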